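# Online Learning with Noise: the Minimax Regret of Every Class of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online learning in which the loss of each action is seen through a noisy channel, whose quality may vary at random across rounds and actions. For every finite class of experts and every such noise model, we determine the minimax regret against an adaptive adversary up to a universal constant. It is the value of the best decomposition of the class into a part that is small in $L^1$ and a part of small noise-weighted Gaussian width. The noiseless case contains the Bernoulli theorem of Bednorz and Latała, which our proof does not use. It follows that a channel affects the regret only through a single number, and that with i.i.d. contexts constant noise acts as a rescaling of time. We also obtain tight bounds for every noise distribution in the full information model of Resler and Mansour.

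## 1 Introduction

In online learning a learner repeatedly picks one of $K$ actions while an adversary picks their losses. After $T$ rounds the learner is compared with the best member of a class $\mathcal H$ of *experts*, each of which recommends an action in every round. The expected excess loss is the *regret*.

When the feedback is exact, the dependence of the regret on the class is well understood. If the experts are the $K$ fixed actions, the regret is $\Theta(\sqrt{T\ln K})$. For two actions and any class of static experts, it equals a Rademacher average of the class (Cover, 1965; Cesa-Bianchi et al., 1997). The Bernoulli theorem (Bednorz and Latała, 2014) describes this average geometrically, up to a universal constant.

Feedback is often flipped or lost. Resler and Mansour (2018) analyzed the $K$ fixed actions when each loss is flipped with probability $(1-\epsilon)/2$. They found regret $\Theta(\epsilon^{-1}\sqrt{T\ln K})$ for a constant $\epsilon$, and $\Theta(T^{2/3}\ln^{1/3}K)$ when $\epsilon$ is redrawn uniformly in each round. Their algorithm discards the noisiest observations and applies an unbiased estimator to the rest.

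In this paper we determine what noise costs for an arbitrary class and an arbitrary noise model. Write each expert, viewed as a function of the round, the state and the action, as
$$h=b+r_h+\epsilon\, w_h ,$$
where $b$ is common to all experts and $\epsilon$ is the local noise parameter. Think of $r_h$ as the part that the learner gives up on, and of $\epsilon w_h$ as the part that it learns. Our main result is that the minimax regret is within a universal constant of
$$\mathcal W(\mathcal H)=\inf\Big\{\max_h\|r_h\|_1+\text{Gaussian width of }\{w_h\}\Big\}.$$
There are no logarithmic gaps, no entropy assumptions and no conditions on the horizon.

The difficult part is the lower bound. Without noise, the adversary tosses fair coins and the regret is the supremum of a random process. With noise, the natural process gives the wrong answer. Suppose that each loss is seen with probability $p\gg1/T$, and that expert $j$ deviates from a default action only in round $j$. The regret is at most $1$, but under fair coins the largest estimated advantage of an expert is of order $1/p$.

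We instead build an adversary that trades regret against the information it leaks. If this adversary causes little regret, then its optimality conditions supply a good decomposition of the class.

Figure 1 lists the results. All of them concern full information feedback.

| Experts | Setting | Minimax regret |
|---|---|---|
| Any class | Any noise | $\Theta(\mathcal W)$ |
| Any class | Constant noise, i.i.d. states | $\Theta(\epsilon^{-2})$ times the noiseless regret at horizon $\epsilon^2T$ |
| $K$ fixed actions | Any noise distribution | Explicit formula (Corollary 11) |
| Any class | Unknown constant noise | $O(\mathcal W+\sqrt T/\epsilon)$ |
| Any deterministic class | Oblivious adversary | $\Omega(\mathcal W/\ln 2T)$ and $O(\mathcal W)$ |

*Figure 1: Summary of the results.*

### Related work

The closest work is Resler and Mansour (2018). Besides the rates above, they give an upper bound for any noise distribution with equal marginals. We show that it is always tight. Noisy binary prediction was studied earlier by Weissman and Merhav (2001). Other noise models for a fixed set of actions were studied by Kocák et al. (2016) and Bhatt and Kostina (2024).

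Ben-David et al. (2009) and Wu et al. (2023) consider general classes with noisy labels, assuming that one expert is always correct. The general theories of Lattimore (2022) and Foster et al. (2022) allow much richer feedback, but their upper and lower bounds differ by factors that grow with the number of comparators. For exact feedback, chaining bounds on the regret appear in Cesa-Bianchi and Lugosi (1999) and Block et al. (2021).

Liu (2025) and Zadik (2026) gave information-theoretic proofs of the majorizing measure theorem. Several new proofs of the Bernoulli theorem followed, including Liu and Zadik (2026) and Bednorz et al. (2026), and Hu et al. (2026) treated processes with log-concave tails. These works concern suprema of processes, and do not address noisy feedback.

We borrow several tools:

- Our functional $M$ is a noise-weighted form of the rate-distortion functional of Liu and Zadik.
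- The first step of Lemma 8 is Zadik's area argument, with a penalty added.
- Truncated distances and stopped chains come from Talagrand (2021).
- The algorithm uses the Prod update of Cesa-Bianchi et al. (2007) and the projection device of Cutkosky and Orabona (2018).

The way our adversary uses feedback resembles posterior matching (Shayevitz and Feder, 2011). The main new ingredient is the construction and analysis of this adversary in Theorem 9.

**Paper Organization:** Section 2 defines the model. Section 3 gives the characterization, with an algorithm and a matching lower bound. Section 4 applies it to specific noise models. Section 5 considers a learner that does not know the noise and an adversary that does not see it. Proofs are in the appendices.

## 2 Model

The actions are $A=\{1,\dots,K\}$, with $K\ge2$. Round $t=1,\dots,T$ proceeds as follows.

1. A *state* $s_t$ is drawn from a known distribution $D_t$, independently of the past, and is shown to both players.
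2. The adversary chooses $\ell_t\in\{0,1\}^K$ and the learner chooses $I_t\in A$. Both may randomize. The adversary may use the entire past, including the feedback.
3. For each action $i$ the learner observes $c_{i,t}\sim P^{\ell_{i,t}}_{t,s_t,i}$, independently across actions. The channels $(P^0_{t,s,i},P^1_{t,s,i})$ are known.

The state may contain noise rates, a context, or both. Let $\Omega$ be the set of triples $(t,s,i)$, with the finite measure $\nu$ given by
$$\int f\,d\nu=\sum_t\sum_i \mathbb E_{s\sim D_t}f(t,s,i).$$

**Definition 1.** At each point of $\Omega$ let $\bar P=(P^0+P^1)/2$ and $\kappa=d(P^0-P^1)/d(P^0+P^1)$. Put $\delta=\mathbb E_{\bar P}\kappa^2$. The *noise parameter* is $\epsilon=\sqrt\delta$.

We assume that $\delta>0$, so $\delta\in(0,1]$. Flipping the loss with probability $(1-\epsilon)/2$, which we call *xor noise*, has noise parameter $\epsilon$. Revealing the loss with probability $p$ has $\delta=p$.

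An *expert* is a function $h:\Omega\to[0,1]$ such that each $h(t,s)=h(t,s,\cdot)$ is a probability vector. Throughout, $\mathcal H$ is a finite class, and **either all experts are deterministic (that is, $\{0,1\}$-valued) or $K=2$**. The second case is prediction of a binary sequence with real-valued experts and absolute loss. The regret is
$$Regret(T)=\max_{h\in\mathcal H}\mathbb E\sum_{t=1}^T\big(\ell_{I_t,t}-\langle h(t,s_t),\ell_t\rangle\big).$$
The minimax regret $R(\mathcal H)$ is its infimum over learners of the supremum over adversaries.

Let $G$ be the centered Gaussian process on $L^2(\nu)$ with $\mathbb E\,G(w)G(w')=\langle w,w'\rangle$.

**Definition 2.** The *noisy width* of $\mathcal H$ is
$$\mathcal W(\mathcal H)=\inf\Big\{\max_h\|r_h\|_{1}+\mathbb E\max_hG(w_h)\Big\}.$$
The infimum is over $b,r_h\in L^1(\nu)$ and $w_h\in L^2(\nu)$ such that $h=b+r_h+\epsilon w_h$ for all $h\in\mathcal H$.

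**Notations:** We work with the gains $y_{i,t}=1-2\ell_{i,t}\in\{\pm1\}$. Given a gain $y$, the feedback has density $1+y\kappa$ with respect to $\bar P$, and $\mathbb E_{\bar P}\kappa=0$. So the estimate $\hat y=\kappa(c)/\delta$ satisfies
$$\mathbb E\hat y=y,\qquad |\hat y|\le1/\delta,\qquad \mathbb E\hat y^2\le2/\delta. \tag{1}$$

For an integer $k$ let $\lambda_k=2^k$ and
$$\varphi_k(f,g)=\int\min\{\delta,\ \lambda_k^2(f-g)^2/\delta\}\,d\nu .$$
From $(x+x')^2\le 2x^2+2x'^2$, and by summing two geometric series, we get
$$\varphi_k(f,g)\le2\varphi_k(f,e)+2\varphi_k(e,g),\qquad \sum_{k\in\mathbb Z}\lambda_k^{-1}\varphi_k(f,g)\le4\|f-g\|_1. \tag{2}$$

We write $\mathrm I(\cdot\,;\cdot)$ for mutual information, and $c,C$ for positive universal constants. All spaces are standard Borel, and optimizers of finite-dimensional problems are chosen measurably. We often use the variational formula
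$$\ln\mathbb E_\Pi e^{X}=\max_Q\{\mathbb E_QX-\mathrm{KL}(Q\|\Pi)\}. \tag{3}$$

## 3 Full Information with General Noise model

**Theorem 3.** *There are universal constants $c,C>0$ such that, for every horizon, every noise model and every class $\mathcal H$ as in Section 2,*
$$c\,\mathcal W(\mathcal H)\le R(\mathcal H)\le C\,\mathcal W(\mathcal H).$$

Both directions pass through a convex program. For a distribution $\pi$ on $\mathcal H$, let
$$U_k(h,\pi)=-\ln\sum_{h'}\pi(h')e^{-\varphi_k(h,h')},$$
and define
$$M_n=\min_{\pi_{-n},\dots,\pi_n}\ \max_{h}\sum_{k=-n}^n\lambda_k^{-1}U_k(h,\pi_k),\qquad M=\sup_nM_n .$$
From now on, sums over $k$ range over $-n\le k\le n$. The notation $o(1)$ refers to $n\to\infty$ with the learning problem fixed.

### 3.1 Algorithm

The idea is to approximate each expert by a chain of increasingly accurate experts, and to learn each link of the chain at its own rate. A link is switched off wherever the feedback is too noisy for that rate.

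Fix priors $\pi_k$ attaining $M_n$, and an expert $h_\circ$. A *chain of level $k$* is a sequence of experts $z=(z_{-n},\dots,z_k)$, with the convention $z_{-n-1}=h_\circ$. The prior on these chains is $\Pi_k=\pi_{-n}\otimes\dots\otimes\pi_k$. The *link* of $z$ is the following function on $\Omega$:
$$L_z=(z_k-z_{k-1})\cdot\mathbb 1\{|z_j-z_{j-1}|\le\delta/\lambda_j\text{ for all }-n\le j\le k\}.$$
For deterministic experts and a single level, the indicator keeps the points where $\epsilon^2\ge\lambda_k$. This is the threshold rule of Resler and Mansour.

> **Algorithm 1: Chained-Threshold**
>
> Initialize $p_{k,1}=\Pi_k$ for each level $k$. In round $t$:
> 1. Observe $s_t$ and set $x_t=h_\circ(t,s_t)+\sum_k\mathbb E_{z\sim p_{k,t}}L_z(t,s_t)$.
> 2. Let $q_t$ be a probability vector nearest to $x_t$ in $\ell_1$. Let $\zeta_t$ be a subgradient at $x_t$ of the $\ell_1$ distance to the simplex.
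> 3. Play $I_t\sim q_t$, observe the feedback and form $\hat y_t$.
> 4. Update $p_{k,t+1}(z)\propto p_{k,t}(z)\big(1+\tfrac{\lambda_k}{8}\langle L_z(t,s_t),\hat y_t-\zeta_t\rangle\big)$.

The next lemma (proof in Appendix A) shows that each expert is nearly a sum of cheap links.

**Lemma 4.** *For each $h\in\mathcal H$ there are distributions $Q_{h,k}$ on the chains of level $k$ such that $r_h=h-h_\circ-\sum_k\mathbb E_{Q_{h,k}}L_z$ satisfies $\|r_h\|_1\le32M_n+o(1)$, and*
$$\sum_k\lambda_k^{-1}\mathrm{KL}(Q_{h,k}\|\Pi_k)\le2M_n,\qquad \sum_k\lambda_k\mathbb E_{Q_{h,k}}\|L_z/\epsilon\|_2^2\le6M_n+o(1).$$

The regret bound follows from this lemma (proof in Appendix B).

**Theorem 5.** *Chained-Threshold has $Regret(T)\le45M_n+o(1)$, uniformly over adversaries.*

### 3.2 Impossibility result

The adversary draws a hidden expert $h^\star$ from a prior $\mu$. We measure how much remains hidden using auxiliary observations, one for each scale, that neither player sees.

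Lemma 6 (proof in Appendix C) constructs points $\Phi_k(h)$ in a Euclidean space. The *probe* at scale $k$ is $Z_k=\Phi_k(h^\star)+N_k$, where $N_k$ is an independent standard Gaussian vector. The *potential* of $\mu$ is
$$\Psi_n(\mu)=\sum_k\lambda_k^{-1}\mathrm I(h^\star;Z_k),\qquad h^\star\sim\mu .$$

**Lemma 6.** *The points $\Phi_k(h)$ can be chosen, independently of $\mu$, so that:*

*(a) $M_n\le\max_\mu\Psi_n(\mu)$.*

*(b) If $Y$ is conditionally independent of $Z_k$ given $h^\star$, and $\hat h:\Omega\to\mathbb R$ is determined by $Y$, then*
$$\mathrm I(h^\star;Z_k)\le \mathrm I(h^\star;Y)+8\,\mathbb E\varphi_k(h^\star,\hat h).$$

Say that numbers $\mathrm{pen}(h)$ *dominate* vectors $w_h\in L^2(\nu)$ if $\mathbb E\max_h[G(w_h)-\mathrm{pen}(h)]\le0$. The next two lemmas are proved in Appendix D. The first is a standard way to obtain domination.

**Lemma 7.** *For each $k$, let $\eta_k>0$, let $\Pi_k$ and $Q_{h,k}$ be distributions on a common space, and let $\psi_k$ be a bounded map from that space to a finite-dimensional subspace of $L^2(\nu)$. Then the vectors $w_h=\sum_k\mathbb E_{Q_{h,k}}\psi_k$ are dominated by*
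$$\mathrm{pen}(h)=\sum_k\Big[\frac{\mathrm{KL}(Q_{h,k}\|\Pi_k)}{\eta_k}+\frac{\eta_k}{2}\mathbb E_{Q_{h,k}}\|\psi_k\|_2^2\Big].$$

The second says that any decomposition bounds the potential. It uses the norm
$$\|r\|_*=\sum_t\mathbb E_{s\sim D_t}\max_i|r(t,s,i)|\ \le\ \|r\|_1.$$

**Lemma 8.** *Suppose that $h=b+r_h+\epsilon w_h$ on the support of $\mu$, and that $\mathrm{pen}$ dominates these $w_h$. Then*
$$\Psi_n(\mu)\le512\,\mathbb E_\mu\|r_{h}\|_*+260\,\mathbb E_\mu\,\mathrm{pen}(h).$$

Our adversary biases the losses in favor of $h^\star$. It centers the bias under the current posterior, so that the learner gains nothing in expectation. Among such biases, it maximizes the gain of $h^\star$ minus a bound on the decrease of the potential.

If the potential falls by half during the game, then $h^\star$ has gained at least that much. Otherwise the final posterior still has a large potential. The optimality conditions from all the rounds form a decomposition of this posterior, and Lemma 8 again forces a large gain. The proof is in Appendix E.

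**Theorem 9.** *For every $\mu$ and $n$ there is an adversary, depending on $h^\star\sim\mu$, with the following properties.*

*(a) Given the past states and feedback and $s_t$, the vector $y_t$ is uniform on $\{\pm1\}^K$.*

*(b) The gain $\Gamma=\mathbb E\sum_t\langle h^\star(t,s_t),y_t\rangle$ is at least $c\,\Psi_n(\mu)$.*

*Consequently, $R(\mathcal H)\ge\Gamma/2\ge c\,\Psi_n(\mu)/2$.*

Appendix F combines these statements to prove Theorem 3.

## 4 Specific Noise models

The results of this section are proved in Appendix G.

### 4.1 Constant noise

The noisy width depends on the channels only through $\epsilon$. So, for every class, xor noise with parameter $\epsilon$ is as costly as seeing each loss with probability $\epsilon^2$, up to a universal constant. In a stationary problem we can say more.

**Corollary 10.** *Suppose that $D_t$ and the experts do not depend on $t$, and that $\epsilon$ is constant. Let $R(T,\epsilon)$ be the minimax regret. If $\epsilon^2T$ is an integer, then*
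$$R(T,\epsilon)=\Theta\big(\epsilon^{-2}R(\epsilon^2T,1)\big).$$

If the noiseless regret grows like $T^\alpha$ over the relevant horizons, noise therefore multiplies it by $\epsilon^{-2(1-\alpha)}$. The familiar factor $1/\epsilon$ is correct only for $\alpha=1/2$.

### 4.2 General distributions

In the variable noise model of Resler and Mansour, the state is a vector $(\epsilon_1,\dots,\epsilon_K)\sim D$ and the experts are the fixed actions. Let $F_i(\theta)=\Pr[\epsilon_i<\theta]$ and $g_i(\theta)=\mathbb E[\epsilon_i^{-2}\mathbb 1\{\epsilon_i\ge\theta\}]$, and define
$$f_i(x)=\inf_{\theta>0}\Big\{TF_i(\theta)+\sqrt{x\,Tg_i(\theta)}\Big\}.$$

**Corollary 11.** *For every distribution $D$ on $(0,1]^K$,*
$$R=\Theta\Big(\min_\sigma\max_if_i\big(\ln(1+\sigma(i))\big)\Big),$$
*where $\sigma$ ranges over the permutations of $A$. With equal marginals, $R=\Theta(f_1(\ln K))$.*

In particular, correlations between the noise rates of different actions change the regret by at most a constant factor.

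### 4.3 No noise

With exact feedback we recover the Bernoulli theorem.

**Corollary 12** (Bednorz and Latała, 2014). *Let $X\subset\mathbb R^T$ be finite, let $\xi$ be uniform on $\{\pm1\}^T$, and let $N$ be standard Gaussian. Then $X\subset X_1+X_2$ for some sets with*
$$\max_{x\in X_1}\|x\|_1+\mathbb E\max_{x\in X_2}\langle x,N\rangle\le C\,\mathbb E\max_{x\in X}\langle x,\xi\rangle .$$

## 5 Importance of knowing the Noise

The best decomposition depends on the noise. Even so, a learner needs little knowledge of a constant noise rate (proof in Appendix H).

**Theorem 13.** *Consider xor noise with a constant parameter $\epsilon$, and let $\mathcal W_\epsilon$ be the noisy width. One learner, which does not know $\epsilon$, has*
$$Regret(T)\le C(\mathcal W_\epsilon+\sqrt T/\epsilon)\quad\text{for all }\epsilon\in(0,1].$$
*If $\|h-h'\|_1\ge T/2$ for two of the experts, its regret is $O(\mathcal W_\epsilon)$.*

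The adversary of Theorem 9 uses the past feedback. Call an adversary *oblivious* if $\ell_t$ depends only on $t$, $s_t$ and private randomness, and let $R^{\rm obl}\le R$ be the corresponding minimax regret. The following theorem is proved in Appendix I.

**Theorem 14.** *For deterministic experts, $R^{\rm obl}\ge c\,\mathcal W(\mathcal H)/\ln(2T)$. In the setting of Corollary 11 with equal marginals, $R^{\rm obl}=\Theta(f_1(\ln K))$.*

## 6 Discussion

We determined the minimax regret under noisy full information feedback, for every class of experts, up to a universal constant. Ignoring one part of the problem and estimating the rest is always optimal in this sense, provided that the ignored part may depend on the expert.

Several questions remain. We do not treat bandit feedback, or randomized experts when $K>2$. For oblivious adversaries and general classes, our bounds differ by a factor $\ln(2T)$. We have not optimized the constants, and Chained-Threshold is not computationally efficient.

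## Appendix A: Proof of Lemma 4

Fix $h$. Draw $z_{-n},\dots,z_n$ independently, with $z_k$ having law $Q^{(k)}\propto\pi_ke^{-\varphi_k(h,\cdot)}$. Let $Q_{h,k}$ be the law of $(z_{-n},\dots,z_k)$. By direct computation,
$$\mathrm{KL}(Q^{(k)}\|\pi_k)+\mathbb E\varphi_k(h,z_k)=U_k(h,\pi_k). \tag{4}$$

**Relative entropy.** We have $\mathrm{KL}(Q_{h,k}\|\Pi_k)=\sum_{j\le k}\mathrm{KL}(Q^{(j)}\|\pi_j)$ and $\sum_{k\ge j}\lambda_k^{-1}\le2\lambda_j^{-1}$. Together with (4), this gives the bound $2M_n$.

For the other two bounds, work at a point of $\Omega$. For $-n-1\le k\le n$ set
$$\tau_k=\delta/\lambda_k,\qquad e_k=|h-z_k|,\qquad m_k=\min\{\tau_k,e_k^2/\tau_k\},$$
and let $m=\sum_{k=-n-1}^nm_k$. Then $\int m_k\,d\nu=\lambda_k^{-1}\varphi_k(h,z_k)$. Also $m_{-n-1}\le\min\{1,2^{-n-1}/\delta\}$, whose integral is $o(1)$ by dominated convergence. So (4) gives
$$\mathbb E\int m\,d\nu\le M_n+o(1). \tag{5}$$

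**Links.** Let $L_k$ be the link of $(z_{-n},\dots,z_k)$. Then $|L_k|\le\min\{\tau_k,e_k+e_{k-1}\}$. Since $\tau_{k-1}=2\tau_k$,
$$\lambda_kL_k^2/\delta=L_k^2/\tau_k\le2m_k+4m_{k-1}.$$
Summing over $k$ and using (5) gives the bound $6M_n+o(1)$.

**Residual.** Let $j\in[-n-1,n]$ be the largest index such that $|z_k-z_{k-1}|\le\tau_k$ for all $-n\le k\le j$. Then $h_\circ+\sum_kL_k=z_j$, so we must bound $e_j$.

Suppose first that $e_j\le2\tau_j$. If $j=n$, then $e_j\le2^{1-n}$. If $j<n$, then $e_j+e_{j+1}>\tau_j/2$, so one of the two terms exceeds $\tau_j/4$. Hence $m\ge\tau_j/16$ and $e_j\le32m$.

Suppose next that $e_j>2\tau_j$. Let $k\in[-n-1,j]$ be the smallest index with $2\tau_k<e_j$. If $k=-n-1$, then $\delta<2^{-n}$, because $e_j\le1$. Otherwise $e_j\le2\tau_{k-1}=4\tau_k$. Moreover $|z_j-z_k|\le\sum_{l>k}\tau_l\le\tau_k$, so $e_k>\tau_k$ and $m_k=\tau_k$. Hence $e_j\le4m$.

In all cases,
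$$\Big|h-h_\circ-\sum_kL_k\Big|\le32m+2^{1-n}+\mathbb 1\{\delta<2^{-n}\}.$$
Take expectations, integrate and apply (5). ∎

## Appendix B: Proof of Theorem 5

Fix $h$ and write $h_t=h(t,s_t)$. Let $d$ be the $\ell_1$ distance to the simplex. It is convex and 1-Lipschitz in $\ell_1$, so $\|\zeta_t\|_\infty\le1$ and $0=d(h_t)\ge d(x_t)+\langle\zeta_t,h_t-x_t\rangle$. Therefore
$$\langle h_t-q_t,y_t\rangle\le\langle h_t-x_t,y_t\rangle+d(x_t)\le\langle h_t-x_t,y_t-\zeta_t\rangle .$$

Put $X_{z,t}=\langle L_z(t,s_t),\hat y_t-\zeta_t\rangle$. Substitute the decomposition of Lemma 4 and use the unbiasedness of $\hat y_t$. Twice the regret to $h$ is then at most
$$2\|r_h\|_1+\sum_k\mathbb E\sum_t\big(\mathbb E_{Q_{h,k}}X_{z,t}-\mathbb E_{p_{k,t}}X_{z,t}\big). \tag{6}$$

Fix a level $k$ and let $\eta=\lambda_k/8$. The vector $L_z(t,s)$ has at most two nonzero entries, and entry $i$ is at most $\delta_i/\lambda_k$ in absolute value. By (1), $|\hat y_i-\zeta_i|\le2/\delta_i$ and $\mathbb E(\hat y_i-\zeta_i)^2\le6/\delta_i$. Hence
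$$|\eta X_{z,t}|\le1/2,\qquad \sum_t\mathbb EX_{z,t}^2\le12\|L_z/\epsilon\|_2^2 .$$

For $|x|\le1/2$ we have $x-x^2\le\ln(1+x)\le x$. The update rule and (3) give
$$\eta\sum_t\mathbb E_{p_{k,t}}X_{z,t}\ge\ln\mathbb E_{\Pi_k}\prod_t(1+\eta X_{z,t})\ge\sum_t\mathbb E_{Q_{h,k}}(\eta X_{z,t}-\eta^2X_{z,t}^2)-\mathrm{KL}(Q_{h,k}\|\Pi_k).$$
So level $k$ contributes to (6) at most
$$8\lambda_k^{-1}\mathrm{KL}(Q_{h,k}\|\Pi_k)+\tfrac32\lambda_k\mathbb E_{Q_{h,k}}\|L_z/\epsilon\|_2^2 .$$
By Lemma 4, the expression (6) is at most $(64+16+9)M_n+o(1)$. ∎

## Appendix C: Proof of Lemma 6

For $f:\Omega\to\mathbb R$, define an element of $L^2(\nu\otimes N(0,1);\mathbb R^2)$ by
$$\Phi_k(f)(\omega,\xi)=\sqrt{8\delta(\omega)}\,(\cos\alpha,\sin\alpha),\qquad \alpha=\sqrt2\,\xi\lambda_kf(\omega)/\delta(\omega).$$
Since $\mathbb E\cos(\sqrt2\xi x)=e^{-x^2}$,
$$\|\Phi_k(f)-\Phi_k(g)\|^2=16\int\delta\big(1-e^{-\lambda_k^2(f-g)^2/\delta^2}\big)d\nu\ \in\ [8\varphi_k(f,g),\,16\varphi_k(f,g)]. \tag{7}$$
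The probe $Z_k$ lives in the finite-dimensional span of $\{\Phi_k(h):h\in\mathcal H\}$. Let $p_h$ be its density when $h^\star=h$.

**(a)** We use an argument of Haussler and Opper (1997). For any kernel $q(h\mid z)$, nonnegativity of relative entropy gives $\mathrm I(h^\star;Z_k)\ge\mathbb E\ln[q(h^\star\mid Z_k)/\mu(h^\star)]$. Choose $q(h\mid z)\propto\mu(h)\sqrt{p_h(z)}$, and apply Jensen's inequality given $h^\star$:
$$\mathrm I(h^\star;Z_k)\ge-\mathbb E\ln\sum_{h}\mu(h)\sqrt{\frac{p_{h}(Z_k)}{p_{h^\star}(Z_k)}}\ge-\mathbb E\ln\sum_{h}\mu(h)e^{-\|\Phi_k(h)-\Phi_k(h^\star)\|^2/8}.$$
By (7), the right side is at least $\mathbb E\,U_k(h^\star,\mu)$.

The expression $\sum_k\lambda_k^{-1}\mathbb E_{h\sim\mu}U_k(h,\pi_k)$ is continuous, convex in $(\pi_k)$ and linear in $\mu$. By the minimax theorem, $M_n$ equals its maximum over $\mu$ of the minimum over $(\pi_k)$. Taking $\pi_k=\mu$ proves (a).

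**(b)** We have $\mathrm I(h^\star;Z_k)\le \mathrm I(h^\star;Y)+\mathrm I(h^\star;Z_k\mid Y)$. The last term is at most the expected relative entropy of $p_{h^\star}$ with respect to any density determined by $Y$. Use the standard Gaussian centered at the projection of $\Phi_k(\hat h)$ on the span. This gives the bound $\frac12\mathbb E\|\Phi_k(h^\star)-\Phi_k(\hat h)\|^2$, and (7) proves (b). ∎

## Appendix D: Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** By (3), simultaneously for all $h$,
$$G(w_h)-\mathrm{pen}(h)\le\sum_k\eta_k^{-1}\ln\mathbb E_{\Pi_k}\exp\big(\eta_kG(\psi_k)-\eta_k^2\|\psi_k\|_2^2/2\big).$$
Each exponential has mean $1$ over $G$. By Jensen's inequality, the right side has expectation at most $0$. ∎

**Proof of Lemma 8.** Let $h^\star\sim\mu$, and let $N$ be an independent standard Gaussian vector in the span of the $w_h$. For $\lambda\ge0$ define
$$Y_\lambda=\lambda w_{h^\star}+N,\qquad \hat w_\lambda=\mathbb E[w_{h^\star}\mid Y_\lambda],\qquad \mathrm{mmse}(\lambda)=\mathbb E\|w_{h^\star}-\hat w_\lambda\|_2^2,$$
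and let $S=\int_0^\infty\mathrm{mmse}(\lambda)\,d\lambda$.

*Step 1: the Gaussian part.* Following Zadik (2026), consider
$$B(\lambda)=\max_h\Big[\langle w_h,N\rangle-\mathrm{pen}(h)-\frac\lambda2\|w_h-w_{h^\star}\|_2^2\Big].$$
A maximizer $h_\lambda$ also maximizes $\langle w_h,Y_\lambda\rangle-\mathrm{pen}(h)-\lambda\|w_h\|_2^2/2$. So it can be chosen as a function of $Y_\lambda$, and $\mathbb E\|w_{h_\lambda}-w_{h^\star}\|_2^2\ge\mathrm{mmse}(\lambda)$.

The function $B$ is piecewise linear, with slope $-\|w_{h_\lambda}-w_{h^\star}\|_2^2/2$. It is never below $\langle w_{h^\star},N\rangle-\mathrm{pen}(h^\star)$, and $\mathbb EB(0)\le0$ by domination. Integrating the slope and taking expectations gives
$$S\le2\,\mathbb E\,\mathrm{pen}(h^\star). \tag{8}$$

The identity of Guo et al. (2005) states that $\mathrm I(h^\star;Y_\lambda)=\int_0^\lambda x\,\mathrm{mmse}(x)\,dx$. We also have $\sum_{\lambda_k\ge x}\lambda_k^{-1}\le2/x$, and $\mathrm{mmse}$ is nonincreasing. Hence
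$$\sum_k\lambda_k^{-1}\mathrm I(h^\star;Y_{\lambda_k})\le2S,\qquad \sum_k\lambda_k\,\mathrm{mmse}(\lambda_k)\le2S. \tag{9}$$

*Step 2: rounding.* Fix $(t,s)$ and let $|x|_\delta^2=\sum_ix_i^2/\delta_i$. We claim that there is a map $\mathcal R:\mathbb R^K\to\mathbb R^K$ such that, for all $x,x'$ and all experts $h$,
$$|\mathcal R(x)-\mathcal R(x')|_\delta\le2|x-x'|_\delta,\qquad \|\mathcal R(x)-h(t,s)\|_1\le8\|x-h(t,s)\|_\infty. \tag{10}$$

For $K=2$, take the identity. For deterministic experts, apply $x\mapsto\min\{1,\max\{0,2x-\frac12\}\}$ to each entry, and then project on the simplex in the norm $|\cdot|_\delta$. The first operation is 2-Lipschitz and the second is 1-Lipschitz. If $\|x-h(t,s)\|_\infty\le1/4$, the result is exactly $h(t,s)$. Otherwise the $\ell_1$ error is at most $2$. This proves (10).

*Step 3: the probes.* Applying $\mathcal R$ at each $(t,s)$, put
$$\tilde h=\mathcal R(b+\epsilon w_{h^\star}),\qquad \hat h_k=\mathcal R(b+\epsilon\hat w_{\lambda_k}).$$
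By (10), $\|h^\star-\tilde h\|_1\le8\|r_{h^\star}\|_*$ and $\mathbb E\varphi_k(\tilde h,\hat h_k)\le4\lambda_k^2\,\mathrm{mmse}(\lambda_k)$. Lemma 6(b) and (2) give
$$\mathrm I(h^\star;Z_k)\le \mathrm I(h^\star;Y_{\lambda_k})+16\,\mathbb E\varphi_k(h^\star,\tilde h)+64\lambda_k^2\,\mathrm{mmse}(\lambda_k).$$
Divide by $\lambda_k$ and sum, using (2) and (9). We obtain $\Psi_n(\mu)\le512\,\mathbb E\|r_{h^\star}\|_*+130S$, and (8) completes the proof. ∎

## Appendix E: Proof of Theorem 9

Let $\mathcal F_t=(s_1,c_1,\dots,s_{t-1},c_{t-1})$, and let $\mu_t$ be the law of $h^\star$ given $\mathcal F_t$. The adversary uses neither the probes nor the learner's actions. So the probes are conditionally independent of the game given $h^\star$. Write $\mathbb E_t$ for the expectation given $\mathcal F_t$, under which $h^\star\sim\mu_t$ and $Z_k=\Phi_k(h^\star)+N_k$.

**Step 1: the adversary.** Fix $\mathcal F_t$ and a state $s$, and write $\delta_i=\delta(t,s,i)$. Consider maps $v:\mathcal H\to\mathbb R^K$ with $\|v(h)\|_1\le1/2$ for all $h$. For such a map define
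$$u(h)=v(h)-\mathbb E_tv(h^\star),\qquad \bar u_k(z)=\mathbb E_t[u(h^\star)\mid Z_k=z],$$
$$\mathrm{gain}=\mathbb E_t\langle h^\star(t,s),u(h^\star)\rangle,\qquad \mathrm{leak}=\sum_k\lambda_k^{-1}\sum_i\delta_i\,\mathbb E_t\,\bar u_{k,i}(Z_k)^2 .$$
Choose $v$ to maximize $\mathrm{gain}-\mathrm{leak}$. This is a concave quadratic problem on a compact convex set. We make this choice for every state $s$, including those that are not realized.

In round $t$ the adversary takes the map $u$ for $s=s_t$ and draws $y_t$ according to
$$\Pr[y_t=y]=2^{-K}\big(1+\langle u(h^\star),y\rangle\big),\qquad y\in\{\pm1\}^K .$$
This is a distribution because $\|u(h^\star)\|_1\le1$, and its mean is $u(h^\star)$. Since $\mathbb E_tu(h^\star)=0$, property (a) holds.

Thus $\Gamma$ is the sum over rounds of the expected gain. Let $\Lambda$ be the sum over rounds of the expected leak.

**Step 2: the potential falls by at most $\Lambda$.** Given $(\mathcal F_t,s_t,h^\star)$, the feedback $c_t$ has the following density with respect to $\bigotimes_i\bar P_i$:
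$$\sum_y2^{-K}\big(1+\langle u(h^\star),y\rangle\big)\prod_i(1+y_i\kappa_i)=1+\sum_iu_i(h^\star)\kappa_i .$$
This is affine in $u$. So the density is $1+\sum_i\bar u_{k,i}(Z_k)\kappa_i$ given $(\mathcal F_t,s_t,Z_k)$, and it is $1$ given $(\mathcal F_t,s_t)$.

The functions $\kappa_i$ are orthogonal, with squared norms $\delta_i$. Relative entropy is at most the $\chi^2$ divergence, so
$$\mathrm I(c_t;Z_k\mid\mathcal F_t,s_t)\le\mathbb E\sum_i\delta_i\,\bar u_{k,i}(Z_k)^2 .$$

Write $\mathcal F=\mathcal F_{T+1}$. Each $s_t$ is independent of $(\mathcal F_t,Z_k)$, so the chain rule gives $\sum_k\lambda_k^{-1}\mathrm I(\mathcal F;Z_k)\le\Lambda$. Conditional independence gives $\mathrm I(h^\star;Z_k)=\mathrm I(\mathcal F;Z_k)+\mathrm I(h^\star;Z_k\mid\mathcal F)$. With $\Psi'=\mathbb E\Psi_n(\mu_{T+1})$, we conclude that
$$\Psi_n(\mu)\le\Lambda+\Psi'. \tag{11}$$

**Step 3: optimality conditions.** Return to a fixed $\mathcal F_t$ and $s$. Define
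$$r_h(t,s,i)=h(t,s,i)-\mathbb E_th^\star(t,s,i)-\sum_k\frac{2\delta_i}{\lambda_k}\,\mathbb E_{N_k}\bar u_{k,i}(\Phi_k(h)+N_k). \tag{12}$$
This has mean zero under $h\sim\mu_t$. The derivative of $\mathrm{gain}-\mathrm{leak}$ at $v$, in a direction $v'$, is $\mathbb E_t\langle r_{h^\star}(t,s),v'(h^\star)\rangle$.

The feasible set is a product of $\ell_1$ balls of radius $1/2$. Optimality therefore implies
$$\langle r_h(t,s),v(h)\rangle=\tfrac12\|r_h(t,s)\|_\infty\quad\text{whenever }\mu_t(h)>0.$$
Average over $h$. Since $r$ is centered, we may replace $v$ by $u$, and (12) gives
$$\tfrac12\mathbb E_t\|r_{h^\star}(t,s)\|_\infty=\mathbb E_t\langle r_{h^\star}(t,s),u(h^\star)\rangle=\mathrm{gain}-2\,\mathrm{leak}.$$
Now average over $s\sim D_t$ and $\mathcal F_t$, and sum over $t$:
$$\Gamma=\tfrac12\mathbb E\|r_{h^\star}\|_*+2\Lambda. \tag{13}$$

**Step 4: the final posterior.** Condition on $\mathcal F$. The maps chosen in all the rounds are now fixed. Define
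$$b(t,s,i)=\mathbb E_th^\star(t,s,i),\qquad \psi_k(z)(t,s,i)=\frac{2\epsilon(t,s,i)}{\lambda_k}\,\bar u_{k,i}(z),$$
where $\bar u_k$ is the map for round $t$ and state $s$. Each $\bar u_k(z)$ is an average of the vectors $u(h)$, with weights that do not depend on $s$. So $\psi_k$ is bounded and takes values in a subspace of dimension at most $T|\mathcal H|$.

Let $Q_{h,k}$ be the law of $\Phi_k(h)+N_k$. Then (12) reads
$$h=b+r_h+\epsilon w_h,\qquad w_h=\sum_k\mathbb E_{Q_{h,k}}\psi_k .$$
Apply Lemma 7 with $\Pi_k=\sum_h\mu_{T+1}(h)Q_{h,k}$ and $\eta_k=520\lambda_k$. Averaging over $\mathcal F$ and $h^\star\sim\mu_{T+1}$, we have
$$\sum_k\lambda_k^{-1}\mathbb E\,\mathrm{KL}(Q_{h^\star,k}\|\Pi_k)=\Psi',\qquad \sum_k\lambda_k\mathbb E\|\psi_k(Z_k)\|_2^2=4\Lambda .$$
The second identity holds because the round $t$ part of $\psi_k(Z_k)$ depends only on $(\mathcal F_t,Z_k)$. Hence $\mathbb E\,\mathrm{pen}(h^\star)=\Psi'/520+1040\Lambda$.

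Apply Lemma 8 to $\mu_{T+1}$ and average over $\mathcal F$:
$$\Psi'\le512\,\mathbb E\|r_{h^\star}\|_*+\tfrac12\Psi'+260\cdot1040\,\Lambda .$$
The quantity $\Psi'$ is finite, since $n$ and $\mathcal H$ are finite. So (13) gives $\Psi'\le C\Gamma$ and $\Lambda\le\Gamma/2$. With (11), this proves (b).

**Step 5: the regret.** By (a), every learner has $\mathbb E\,y_{I_t,t}=0$ in each round. Its regret to $h^\star$, averaged over $h^\star\sim\mu$, is therefore $\Gamma/2$. Some fixed value of $h^\star$ gives an adversary with at least this regret. ∎

## Appendix F: Proof of Theorem 3

Theorem 5 gives $R\le45M$. Theorem 9 and Lemma 6(a) give $R\ge cM$. It remains to compare $M$ with $\mathcal W$.

In any decomposition, the constant $\mathrm{pen}=\mathbb E\max_hG(w_h)$ dominates $(w_h)$. Lemmas 6(a) and 8 then give $M\le512\,\mathcal W$.

Conversely, take the decomposition of Lemma 4, with $b=h_\circ$ and $w_h=\sum_k\mathbb E_{Q_{h,k}}L_z/\epsilon$. Apply Lemma 7 with $\psi_k(z)=L_z/\epsilon$ and $\eta_k=\lambda_k$. It gives
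$$\mathbb E\max_hG(w_h)\le\max_h\mathrm{pen}(h)\le5M_n+o(1).$$
Adding the residual and letting $n\to\infty$ gives $\mathcal W\le37M$. ∎

## Appendix G: Proofs of Corollaries 10, 11 and 12

**Proof of Corollary 10.** The objective in Definition 2 is convex, and the problem is invariant under permutations of the rounds. By averaging, we may restrict to decompositions that do not depend on $t$. Let $\|\cdot\|'_1$ and $G'$ refer to a single round, and put $w'_h=\epsilon w_h$. The noisy width is
$$\inf_{h=b+r_h+w'_h}\Big\{T\max_h\|r_h\|_1'+\frac{\sqrt T}{\epsilon}\,\mathbb E\max_hG'(w'_h)\Big\}.$$
This is $\epsilon^{-2}$ times the same expression with $(T,\epsilon)$ replaced by $(\epsilon^2T,1)$. Apply Theorem 3. ∎

**Proof of Corollary 11.** Let $h_i$ be the expert that always plays $i$, and let $\Omega_i$ be its support.

*Upper bound.* Suppose that $f_i(\ln(1+\sigma(i)))<B$ for all $i$, and choose thresholds $\theta_i$ that witness this. Take $b=0$ and $w_i=\epsilon^{-1}\mathbb 1\{\epsilon\ge\theta_i\}h_i$. Each residual has norm at most $B$, and $G(w_i)$ has variance at most $B^2/\ln(1+\sigma(i))$. A union bound gives
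$$\Pr[\max_iG(w_i)>xB]\le\sum_{j\ge2}j^{-x^2/2}.$$
Integrating over $x\ge2$ shows that $\mathcal W\le CB$.

*Lower bound.* Take any decomposition, and let $\rho=\max_i\|r_i\|_1$ and $\gamma=\mathbb E\max_iG(w_i)$. Let $a_i$ be the infimum of $\|w\|_2$ over functions $w$ supported on $\Omega_i$ with $\|h_i-\epsilon w\|_1\le2\rho$. For $j\ne i$, the restriction of $w_i-w_j$ to $\Omega_i$ is such a function. Hence $\|w_i-w_j\|_2\ge a_i$.

Sudakov's inequality states that $m$ vectors at mutual distance at least $a$ have Gaussian width at least $ca\sqrt{\ln m}$. Let $\sigma$ rank the $a_i$ in decreasing order. Applying the inequality to the first $\max\{2,\sigma(i)\}$ vectors gives
$$a_i\sqrt{\ln(1+\sigma(i))}\le C\gamma .$$

For every real $w$,
$$\min\{1,\theta^2/\epsilon^2\}\le2|1-\epsilon w|+4\theta^2w^2,$$
because either $|1-\epsilon w|\ge1/2$ or $w^2\ge1/(4\epsilon^2)$. Integrating over $\Omega_i$ gives
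$$TF_i(\theta)+\theta^2Tg_i(\theta)\le4\rho+4\theta^2a_i^2 .$$
Also $\sqrt{xTg_i(\theta)}\le\theta^2Tg_i(\theta)+x/(4\theta^2)$. Optimizing over $\theta$ yields $f_i(x)\le4\rho+2a_i\sqrt x$. So $f_i(\ln(1+\sigma(i)))\le C(\rho+\gamma)$ for every $i$, and Theorem 3 completes the proof. ∎

**Proof of Corollary 12.** By scaling, assume that $X\subset[-\frac12,\frac12]^T$. Take $K=2$, a single state, exact feedback, and the experts $h_x(t)=(\frac12+x_t,\frac12-x_t)$.

The feedback determines the gains, so Theorem 9(a) says that all the $y_{i,t}$ are independent uniform signs. Therefore
$$\Gamma\le\mathbb E\max_{x\in X}\sum_tx_t(y_{1,t}-y_{2,t})\le2\,\mathbb E\max_{x\in X}\langle x,\xi\rangle .$$
Theorem 9(b), Lemma 6(a) and the bound $\mathcal W\le37M$ give $\mathcal W\le C\,\mathbb E\max_x\langle x,\xi\rangle$.

Restrict a nearly optimal decomposition to the first action, and absorb the common translation into $X_2$. Neither operation increases the Gaussian width. ∎

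## Appendix H: Proof of Theorem 13

Let
$$S(\epsilon)=\epsilon\mathcal W_\epsilon=\inf_{h=b+r_h+w'_h}\Big\{\epsilon\max_h\|r_h\|_1+\mathbb E\max_hG(w'_h)\Big\}.$$
The right side is nondecreasing and concave on $(0,\infty)$, hence continuous, and it is at most $\epsilon T$.

For $0\le m\le\lceil\log_2T\rceil$, let $\epsilon_m$ be the largest $\epsilon\le1$ with $S(\epsilon)\le2^m\sqrt T$. The last of these equals $1$. Let $\mathcal A_m$ be Chained-Threshold for the parameter $\epsilon_m$, with $n$ large enough that its regret is at most $C\mathcal W_{\epsilon_m}+1$.

Let $\epsilon$ be the true parameter, and let $m$ be the first index with $\epsilon\le\epsilon_m$. Then $2^m\sqrt T\le\max\{\sqrt T,2S(\epsilon)\}$.

Xor noise with parameter $\epsilon$ is the composition of xor noises with parameters $\epsilon/\epsilon_m$ and $\epsilon_m$. Regard the first as part of the adversary. It multiplies expected loss differences by $\epsilon/\epsilon_m$. So the true regret of $\mathcal A_m$ is at most
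$$\frac{\epsilon_m}{\epsilon}(C\mathcal W_{\epsilon_m}+1)\le\frac{C2^m\sqrt T+1}{\epsilon}.$$

Run all these learners, and let $q_t^{(m)}$ be the distribution played by $\mathcal A_m$. Mix them by exponential weights on the observed losses $\langle q_t^{(m)},c_t\rangle\in[0,1]$, with prior proportional to $2^{-m}$ and rate $T^{-1/2}$. On these losses, the regret to $\mathcal A_m$ is at most $(m+2)\sqrt T$.

Expected differences of observed losses are $\epsilon$ times the true ones. The total regret is therefore $O(2^m\sqrt T/\epsilon)$, which proves the first claim.

For the second claim, $h-h'$ is supported on a set of measure at most $2T$. So every decomposition satisfies
$$T/2\le\|r_h\|_1+\|r_{h'}\|_1+\epsilon\sqrt{2T}\,\|w_h-w_{h'}\|_2 .$$
Its Gaussian width is at least $\|w_h-w_{h'}\|_2/\sqrt{2\pi}$. Hence $\mathcal W_\epsilon\ge c\min\{T,\sqrt T/\epsilon\}$. The claim follows, because the regret never exceeds $T$. ∎

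## Appendix I: Proof of Theorem 14

Fix $R'>R^{\rm obl}$, a prior $\mu$ and a scale $\lambda>0$. Let
$$\beta=\tfrac12\min\{1,\lambda/\delta\},\qquad d_\lambda(f,g)=\int\beta|f-g|\,d\nu .$$
The adversary draws $h^\star\sim\mu$, and then draws independent gains with means $\beta(2h^\star-1)$. This adversary is oblivious.

Fixing the learner's internal randomness, we obtain a deterministic learner whose average regret to $h^\star$ is at most $R'$. Let $\hat h(t,s)$ be the indicator vector of the action it would take in round $t$ if the state were $s$. This is a function of $\mathcal F_t$, with $\mathcal F_t$ and $\mathcal F$ as in Appendix E. The average regret equals $\frac12\mathbb Ed_\lambda(h^\star,\hat h)$.

To bound the information in round $t$, compare the feedback law under $h^\star$ with the law under $\hat h$. Each entry where they differ contributes relative entropy at most $4\beta^2\delta/(1-\beta)\le4\lambda\beta$. Thus
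$$\mathbb Ed_\lambda(h^\star,\hat h)\le2R',\qquad \mathrm I(h^\star;\mathcal F)\le8\lambda R'. \tag{14}$$

**A single scale.** For $\{0,1\}$-valued functions, $\varphi_k\le2\lambda_kd_{\lambda_k}$. Lemma 6(b) and (14) give $\lambda_k^{-1}\mathrm I(h^\star;Z_k)\le40R'$ for every $k$.

**Large $\lambda_k$.** For $k\ge0$ we have $\varphi_k=\varphi_0$ on such functions. Using the game with $\lambda=1$ gives $\mathrm I(h^\star;Z_k)\le40R'$. So these scales contribute at most $80R'$ in total to $\Psi_n(\mu)$.

**Small $\lambda_k$.** Use the game with $\lambda=2^{-\lceil\log_2T\rceil}$. Let $\hat h'$ be a copy of $\hat h$ that is independent of $h^\star$.

For $0\le X\le T$, formula (3) and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give
$$\mathbb E_\Pi X\le2\mathbb E_QX+2T\,\mathrm{KL}(Q\|\Pi).$$
Apply this with $X=d_\lambda$, with $Q$ the law of $(h^\star,\hat h)$, and with $\Pi$ the law of $(h^\star,\hat h')$. By (14), $\mathbb Ed_\lambda(h^\star,\hat h')\le20R'$. Moreover,
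$$\sum_{\lambda_k\le\lambda}\lambda_k^{-1}\min\{\delta,\lambda_k^2/\delta\}\le\min\{4,2\lambda/\delta\}\le8\beta .$$
By Lemma 6(b) with $Y=\hat h'$, the scales $\lambda_k\le\lambda$ contribute at most $64\cdot20R'$.

At most $\lceil\log_2T\rceil$ scales remain. So $\Psi_n(\mu)\le CR'\ln(2T)$. Lemma 6(a) and $\mathcal W\le37M$ prove the first claim.

**Equal marginals.** Let $\mu$ be uniform on the fixed actions. Any two of them are at $d_\lambda$-distance
$$B(\lambda)=TF_1(\sqrt\lambda)+\lambda Tg_1(\sqrt\lambda)=T\,\mathbb E\min\{1,\lambda/\epsilon_1^2\}.$$
If $R'<B(\lambda)/16$, then (14) and Markov's inequality show that the expert nearest to $\hat h$ is $h^\star$ with probability at least $3/4$. By data processing,
$$8\lambda R'\ge\mathrm I(h^\star;\mathcal F)\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/K)\big)\ge c\ln K .$$
So $R'\ge c\min\{B(\lambda),\lambda^{-1}\ln K\}$ for every $\lambda$.

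By continuity, we can choose $\lambda$ so that the two terms are equal. Their sum is at least $f_1(\ln K)$, so $R^{\rm obl}\ge cf_1(\ln K)$. Corollary 11 gives the matching upper bound. ∎
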